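\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\topic}[1]{\vspace{5pt}\noindent{{\bf #1:}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vio}{\mathrm{vio}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Universal Limit Law for the Primal and Dual Condition Numbers\\ of Random Linear Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
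\maketitle

\begin{abstract}
Chubanov-type algorithms for linear programming work with the projections $P_A$ and $Q_A$ onto the null space and the row space of a matrix $A\in\R^{m\times n}$.
Li, Zhang and Roos bounded their cost by the Goffin condition numbers $\rho(Q_A)$ and $\rho(P_A)$, in order to explain an imbalance between feasible and infeasible instances that they observed on random integer matrices with $n=2m$.
We determine these condition numbers on such matrices.
For every bounded symmetric entry distribution, $n\rho(Q_A)$ converges to a centered normal law of variance $\pi/2$, and $\rho(P_A)=-(1+o(1))\rho(Q_A)$.
Universal limit laws also hold for the Goffin condition number of $A$ itself and for Renegar's distance to ill-posedness.
All four quantities are governed by one integer: the number of random columns that must be appended or dropped to change feasibility.
In particular, the feasible and the infeasible instances are equally well conditioned in the limit.
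\end{abstract}

\section{Introduction}
\label{sec:intro}

The running time of iterative methods for linear programming is commonly measured by a condition number.
We study such numbers for the homogeneous problem
\begin{equation}\label{eq:primal}
\mathrm{find}~~x\in\R^n \quad\mathrm{subject~to}\quad Ax=0,~x\geq 0,~x\neq 0,
\end{equation}
and its dual
\begin{equation}\label{eq:dual}
\mathrm{find}~~u\in\R^m \quad\mathrm{subject~to}\quad A^Tu>0,
\end{equation}
where $A\in\R^{m\times n}$.
Precisely one of the two has a solution. We call the instance \emph{feasible} if \eqref{eq:primal} does, and \emph{infeasible} otherwise.

The projection and rescaling algorithms \citep{chubanov,roos,lzr,ps} attack these problems through the orthogonal projections $P_A$ and $Q_A$ onto the null space and the row space of $A$.
For a matrix $M$ with nonzero columns $M_j$, the \emph{Goffin condition number} \citep{goffin,cc}, in the signed form of \citep{dvz}, is
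\[
\rho(M)\triangleq\max_{x\in\mathrm{Im}(M),\,\|x\|=1}\ \min_j\ \frac{\inner{x}{M_j}}{\|M_j\|}.
\]
On infeasible instances, Li, Zhang and Roos \citep[Lemma 4]{lzr} bound the number of iterations of their primal basic procedure by $O(n/\rho(Q_A))$.
Their Lemma 8 gives $O(n/\rho(P_A))$ for the dual procedure on feasible instances.
(Their $\rho$ is the positive part of ours.)
These bounds improve on the worst-case count $O(n^2)$ by a factor $\sqrt n$ if $\rho$ has order $n^{-1/2}$.

\topic{Our Motivation}
The first bound is offered in \citep{lzr} as the reason why primal algorithms are faster on infeasible instances.
The experiments there use $n=2m$ and independent entries uniform on $\{-100,\dots,100\}$.
This raises a question. \emph{How large are $\rho(Q_A)$ and $\rho(P_A)$ on such matrices, and is one kind of instance better conditioned than the other?}

The two numbers need not be comparable in general: $A=(1,1,\epsilon)$ with $\epsilon>0$ has $\rho(Q_A)=1$ and $-\epsilon<\rho(P_A)<0$.
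Moreover, $n=2m$ is exactly the feasibility threshold \citep{wendel,cover}, where the leading-order asymptotics of the condition numbers vanish.
Only the fluctuations remain, and integral geometry cannot compute them for integer entries.

\topic{Our Contribution}
Let the entries of $A$ be i.i.d., bounded, and of mean zero and variance one. (Scaling $A$ does not change $\rho$.)
Let $d(A)$ be Renegar's \emph{distance to ill-posedness} \citep{renegar}, i.e., the infimum of the spectral norm $\|E\|$ over all $E$ for which exactly one of $A$ and $A+E$ is feasible.
\begin{enumerate}
\item We show that the primal and dual condition numbers mirror each other (Theorem \ref{thm:mirror}). If $n/m\to2$, then with probability tending to one,
\[
\rho(Q_A)=(1+o(1))\sqrt2\,\rho(A),\qquad \rho(P_A)=-(1+o(1))\sqrt2\,\rho(A).
\]
\item For symmetric entries, we find the limit law throughout the window $n=2m+O(\sqrt m)$ (Theorem \ref{thm:limit}). It does not depend on the entry distribution. For $n=2m$ and a standard normal $Z$, it reads
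\[
\big(n\rho(Q_A),\ n\rho(P_A),\ n\rho(A),\ d(A)\big)\ \Rightarrow\
\Big(\sqrt{\tfrac{\pi}{2}}\,Z,\ -\sqrt{\tfrac{\pi}{2}}\,Z,\ \tfrac{\sqrt\pi}{2}\,Z,\ \tfrac{1}{\sqrt8}\,|Z|\Big).
\]
\item It follows that the condition-based bounds of \citep{lzr} have order $n^2$ on their test distribution, like the worst-case bound. On the other hand, the law of $d(A)$ gives $O(n\log^2n)$ iterations for a variant of their update (Section \ref{sec:alg}).
\end{enumerate}

\topic{Remark}
Matrices of size $m\times2m$ play the same role for linear inequalities as square matrices do for linear equations.
For square matrices, Edelman \citep{edelman} found the limit law of the condition number in the Gaussian case, and Tao and Vu \citep{tv} proved its universality.
Theorem \ref{thm:limit} is a universality theorem of this kind for inequalities.
We do not compare the fluctuations with those of a Gaussian matrix.
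Instead, we prove that $\rho$ decreases at a deterministic rate as columns are appended, and we locate its sign change by counting.
Symmetry of the entries is needed only for the counting.

\topic{Organization}
Section \ref{sec:pre} collects notation, tools and related results.
Section \ref{sec:rigid} describes the nearly feasible vectors of both problems.
Sections \ref{sec:mirror} and \ref{sec:limit} contain the two theorems, Section \ref{sec:alg} returns to the algorithms, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}
Throughout, $\xi$ is a fixed random variable of mean zero and variance one, which is either bounded or standard normal.
The columns $a_1,a_2,\ldots\in\R^m$ have i.i.d.\ entries distributed as $\xi$, and $A=A_n\triangleq(a_1,\dots,a_n)$.
We write $t^\pm\triangleq\max\{\pm t,0\}$, coordinatewise for vectors.
The variable $Z$ is standard normal with distribution function $\Phi$, and $\mu\triangleq\E Z^+=1/\sqrt{2\pi}$.

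For $v\in\R^k$ and a function $\ell$, put $\ell[v]\triangleq\frac1k\sum_j\ell(v_j)$.
A \emph{test function} is a bounded function with three bounded derivatives.
The quadratic Wasserstein distance is $\W$. Inside $\W$, a vector stands for the empirical law of its coordinates, and a scalar random variable stands for its law.

Limits are taken as $m\to\infty$, and $C,c_0$ denote positive constants that may change from line to line.
Fix any $h_m=o(m)$ with $h_m/\sqrt m\to\infty$, and let $\I\triangleq\{n:|n-2m|\le h_m\}$.
A statement holds \emph{w.h.p.} if, with probability $1-o(1)$, it holds for all $n\in\I$ simultaneously.
Its $o(1)$ terms are bounded by deterministic null sequences.
We use $o_P$ and $O_P$ for orders in probability.

\subsection{Classic Tools}
Besides the Lindeberg central limit theorem and the bounded differences inequality, we use the following facts.
\begin{enumerate}[(F1)]
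\item A matrix with both dimensions $O(m)$ and independent centered uniformly subgaussian entries has norm at most $C\sqrt m$, in expectation and with probability $1-e^{-c_0m}$ \citep{vershynin}. For $n\ge1.5m$, we have $AA^T\succeq c_0mI$ with probability $1-e^{-c_0m}$ \citep{rv}.
\item For a fixed matrix $M$ and $0<t\le1$, $\Prob(|a_1^TMa_1-\tr M|>tm\|M\|)\le2e^{-c_0t^2m}$ (Hanson--Wright, see \citep{vershynin}).
\item A convex $L$-Lipschitz function of $a_1$ has variance at most $CL^2$ \citep[Chapter 3]{blm}.
\item If $v\in\R^k$ consists of i.i.d.\ copies of $Y$, then $\E\W(v,Y)\to0$ as $k\to\infty$, uniformly over $Y$ with $\E Y^4\le C$ \citep{fg}.
\item Let $G\in\R^{p\times k}$, $g\in\R^p$, $h\in\R^k$ be independent and standard Gaussian, and let $\Theta\subseteq\R^p\times\R^k$ be closed. Then
\[
\Prob\big(\exists(x,b)\in\Theta:G^Tx=b\big)\le2\,\Prob\big(\exists(x,b)\in\Theta:\big\|b-\|x\|h\big\|\le\inner{g}{x}\big).
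\]
This is Gordon's min-max inequality \citep{gordon} for $\min_{(x,b)}\max_{\|y\|=1}y^T(G^Tx-b)$, applied to compact subsets exhausting $\Theta$.
\end{enumerate}

\subsection{Related Results}

\topic{Rotation-invariant models}
The closest work is by B\"urgisser, Cucker and Lotz \citep{bcl}.
For columns uniform on the sphere, they give an exact integral formula for the law of $\rho(A)$ when it is positive, and a one-sided bound when it is negative.
Amelunxen and B\"urgisser \citep{ab} give tail bounds for the Grassmann condition number of Gaussian matrices.
Both arguments depend on rotation invariance.

\topic{General entries}
Wendel \citep{wendel} and Cover \citep{cover} computed the probability of feasibility for symmetric columns in general position, and F\"uredi \citep{furedi} treated $\pm1$ entries.
These results concern only the sign of $\rho$.
Oymak and Tropp \citep{ot} proved universality of restricted singular values, and Montanari et al.\ \citep{mrss} proved it for the maximum margin.
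Their error terms correspond to $o(\sqrt m)$ for $d(A)$ and $o(m^{-1/2})$ for $\rho(A)$, whereas the true sizes at the threshold are $1$ and $1/m$.

\topic{Borrowed ideas}
Lemma \ref{lm:transfer} combines the treatment of large coordinates in \citep{ot} with a Wasserstein form of Gordon's inequality, as in \citep{mz}.
Replacing a negative margin by a linear program is an idea of \citep{mzz}.
The slope in Lemma \ref{lm:drift} agrees with Gardner's capacity formula \citep{gardner}.
The quadratic cost in Lemma \ref{lm:column} is what the cavity, or leave-one-out, method predicts \citep{mezard,ek}.
Proofs of such expansions usually rely on smoothness and strong convexity, and our linear program has neither.

\topic{Comparison}
Table \ref{tab:comp} summarizes these results at $n=2m+O(\sqrt m)$.

\begin{table}[!ht]
\caption{Information on the condition numbers at the threshold}
\vspace{1mm}
\label{tab:comp}
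\centering
\begin{tabular}{lll}
\toprule
Work & Entries & Information\\
\midrule
\citep{wendel,cover,furedi} & Symmetric & Law of the sign of $\rho(A)$\\
\citep{bcl} & Gaussian & Formula for $\rho(A)>0$, bound for $\rho(A)<0$\\
\citep{ot,mrss} & Non-Gaussian allowed & Leading order only\\
Theorem \ref{thm:limit} & Bounded symmetric, or Gaussian & Joint limit law, both signs\\
\bottomrule
\end{tabular}
\end{table}

\section{The Nearly Feasible Vectors}
\label{sec:rigid}

This section shows that each of \eqref{eq:primal} and \eqref{eq:dual} has essentially at most one approximate solution, and identifies its shape.
A single lemma, applied to $A$ and to $A^T$, handles both problems.

For a unit vector $u\in\R^p$, define
\[
S(u)\triangleq\{i:|u_i|>m^{-2/5}\},\qquad r(u)\triangleq\|u_{S(u)^c}\|,\qquad
Y_u\triangleq\sum_{i\in S(u)}u_i\xi_i+r(u)Z,
\]
where $Z$ and the copies $\xi_i$ of $\xi$ are independent.
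Thus $\E Y_u^2=1$ and $\E Y_u^4\le C$.

\begin{lemma}\label{lm:transfer}
Let $B\in\R^{p\times k}$ have i.i.d.\ entries $\xi$, where $m\le p,k\le3m$.
Let $\Omega$ be a nonempty closed set of unit vectors in $\R^p$, with Gaussian width $\omega=\E\max_{u\in\Omega}\inner{g}{u}$.
Fix a test function $\ell$ and $\zeta>0$, and put
\[
R(u)\triangleq\frac{\min\{r(u)\sqrt p,\ \omega\}}{\sqrt k},\qquad
L(u)\triangleq\inf\{\E\ell(V):\W(V,Y_u)\le R(u)+\zeta\}.
\]
For $m\ge m_0$, with probability at least $1-e^{-c_0m}$, every $u\in\Omega$ satisfies $\ell[B^Tu]\ge L(u)-\zeta$.
The constants $m_0,c_0$ depend only on $\xi,\ell,\zeta$.
\end{lemma}

Appendix \ref{app:transfer} contains the proof.
At the ratio $n/m=2$, the Wasserstein balls in this lemma leave room for only one nonnegative law.
This gives the next lemma (see Appendix \ref{app:rigid}).

\begin{lemma}\label{lm:rigid}
Let $\delta_m\to0$ be deterministic. W.h.p.\ the following hold.
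\begin{enumerate}[(i)]
\item Every unit vector $u$ with $\|(A^Tu)^-\|\le\delta_m\sqrt m$ satisfies $\W(A^Tu,Z^+)=o(1)$ and $\|u\|_\infty=o(1)$. Any two such vectors are at distance $o(1)$.
\item Every $x$ with $\|x\|=\sqrt m$, $\|x^-\|\le\delta_m\sqrt m$ and $\|Ax\|\le\delta_mm$ satisfies $\W(x,Z^+)=o(1)$. Any two such vectors are at distance $o(\sqrt m)$.
\end{enumerate}
\end{lemma}

\section{Our Primal-Dual Comparison}
\label{sec:mirror}

When $\rho$ is negative, its definition is a nonconvex problem.
Lemma \ref{lm:rigid} lets us replace the Euclidean normalization by a linear one.
Put $\Lambda\triangleq2\mu m=m\sqrt{2/\pi}$ and consider the dual pair of linear programs
\begin{align}
\theta_n&\triangleq\max\{t:\ A^Tu\ge t\1,\ \1^TA^Tu=\Lambda\}\label{eq:lpu}\\
&=\min\{t:\ A(y-t\1)=0,\ y\ge0,\ \1^Ty=\Lambda\}.\label{eq:lpy}
\end{align}
If $A\1\ne0$, then \eqref{eq:lpu} is feasible with $t\le\Lambda/n$, so both optima are attained.
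Let $u_n,y_n$ be the optimal solutions of least norm. If $A\1=0$, set $\theta_n,u_n,y_n$ to zero.
Permuting the columns of $A$ fixes $u_n$ and permutes the coordinates of $y_n$.
Also, $\theta_n>0$ if and only if the instance is infeasible.

\begin{lemma}\label{lm:lp}
There is a positive deterministic sequence $\delta_m\to0$ such that w.h.p.\ $A\1\ne0$, $|\theta_n|\le\delta_m$, and:
\begin{enumerate}[(i)]
\item The set $U_n\triangleq\{u:A^Tu\ge-2\delta_m\1,\ \1^TA^Tu=\Lambda\}$ has diameter $o(1)$. Moreover, $\|u_n\|=1+o(1)$, $\|u_n\|_\infty=o(1)$ and $\W(A^Tu_n,Z^+)=o(1)$.
\item $\W(y_n,Z^+)=o(1)$, and $\|y_n-(y_{n-1},0)\|=o(\sqrt m)$ if $n-1\in\I$.
\end{enumerate}
\end{lemma}

The number $\theta_n$ determines all four condition numbers, as the next theorem shows.
The lemma and the theorem are proved in Appendices \ref{app:lp} and \ref{app:mirror}.

\begin{theorem}\label{thm:mirror}
If $n/m\to2$, then with probability tending to one,
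\begin{align*}
\rho(Q_A)&=(1+o(1))\sqrt{2/m}\;\theta_n, & \rho(P_A)&=-(1+o(1))\sqrt{2/m}\;\theta_n,\\
\rho(A)&=(1+o(1))\,\theta_n/\sqrt m, & d(A)&=(1+o(1))\,\Lambda|\theta_n|/\sqrt m.
\end{align*}
\end{theorem}

\section{Our Limit Law}
\label{sec:limit}

It remains to find the law of $\theta_n$. We follow this number as the columns arrive one at a time.

\subsection{Appending One Column}
Define the violation and the cost of the next column by
\[
T_n\triangleq-a_{n+1}^Tu_n,\qquad D_n\triangleq\Lambda(\theta_n-\theta_{n+1}).
\]

\begin{lemma}\label{lm:column}
If $n=2m+O(\sqrt m)$, then $D_n=\frac12(T_n^+)^2+o_P(1)$.
\end{lemma}

This is the main step, and its proof is in Appendix \ref{app:column}.
We try many independent candidates for the next column.
Concentration shows that their optimal multipliers are, in the limit, monotone in their violations.
The violations have the law of $Z$, and by exchangeability the multipliers have the law of $Z^+$.
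This forces the multiplier to equal $T_n^+$, and integration gives the cost.

Since $\E\frac12(Z^+)^2=\frac14$, summing the costs yields a linear drift (see Appendix \ref{app:drift}).

\begin{lemma}\label{lm:drift}
For every fixed $M$,
\[
\max_{|n-2m|\le M\sqrt m}\big|(4\Lambda\theta_n+n)-(4\Lambda\theta_{2m}+2m)\big|=o_P(\sqrt m).
\]
\end{lemma}

\subsection{Locating the Sign Change}
Let $n^*$ be the least $n$ for which $A_n$ is feasible.
The following asymptotic form of Wendel's theorem is essentially known \citep{wendel,furedi}.
Discrete columns need not be in general position, so we include a proof in Appendix \ref{app:wendel}.

\begin{lemma}\label{lm:wendel}
If $\xi$ is symmetric, then $(n^*-2m)/\sqrt{2m}\Rightarrow Z$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:limit}
Let $\xi$ be symmetric, and let $(n-2m)/\sqrt{2m}\to\lambda\in\R$. Put $\Delta\triangleq(n^*-n)/\sqrt{2m}$. Then
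\[
\big(n\rho(Q_A),\ n\rho(P_A),\ n\rho(A),\ d(A)\big)=
\Big(\sqrt{\tfrac{\pi}{2}}\,\Delta,\ -\sqrt{\tfrac{\pi}{2}}\,\Delta,\ \tfrac{\sqrt\pi}{2}\,\Delta,\ \tfrac{1}{\sqrt8}\,|\Delta|\Big)+o_P(1),
\]
and $\Delta\Rightarrow Z-\lambda$.
\end{theorem}

Appendix \ref{app:limit} assembles the proof from Theorem \ref{thm:mirror} and the last two lemmas.

\section{Consequences for the Basic Procedures}
\label{sec:alg}

Take $n=2m$ and the integer entries of \citep{lzr}.
By Theorem \ref{thm:limit}, $n\rho(Q_A)$ conditioned on infeasibility and $n\rho(P_A)$ conditioned on feasibility have the same limit $\sqrt{\pi/2}\,|Z|$, whose median is about $0.85$.
Hence the regime $\rho\asymp n^{-1/2}$ has vanishing probability, and the bounds $n/\rho(Q_A)$ and $n/\rho(P_A)$ have order $n^2$.
On this family, the size of the condition numbers does not account for the observed imbalance.

Renegar's condition number $\|A\|/d(A)$ has the smaller order $\sqrt n$, and an update with multiple indices can exploit this.
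The primal procedure of \citep{lzr} starts at $y=\1/n$. With $v=Q_Ay$ and a fixed step-size $c\in(0,2)$, it repeats
\[
y\leftarrow y-\frac{c\,\alpha}{\|Q_A\1_K\|}\1_K,\qquad \alpha=\frac{\sum_{j\in K}v_j}{\|Q_A\1_K\|},
\]
where $\1_K$ is the indicator vector of $K=\{j:v_j\le0\}$. It succeeds if $P_Ay>0$ or $Q_Ay>0$.
The dual procedure exchanges $P_A$ and $Q_A$.
We modify the choice of $K$: it consists of the $k$ most negative coordinates, with $k$ chosen to maximize $-\sum_{j\in K}v_j/\sqrt k$.
The usual analysis of relaxation methods then gives the following (see Appendix \ref{app:alg}).

\begin{corollary}\label{cor:alg}
In the setting of Theorem \ref{thm:limit}, run the two modified procedures side by side, without cuts or rescaling.
They solve \eqref{eq:primal} or \eqref{eq:dual} in $O_P(n\log^2n)$ iterations.
\end{corollary}

\section{Conclusion}
\label{sec:con}
At the feasibility threshold, $\rho(Q_A)$, $\rho(P_A)$, $\rho(A)$ and $d(A)$ are all determined by $n^*-n$, and their joint limit law is the same for every bounded symmetric entry distribution.
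Two questions remain open.
The first is whether Lemma \ref{lm:wendel} holds for bounded centered entries without symmetry; if so, Theorem \ref{thm:limit} follows with the same proof.
The second is what does cause the imbalance in running time on these instances.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma \ref{lm:transfer}}\label{app:transfer}
Fix a small $\gamma>0$. The constants $C$ in this proof do not depend on $\gamma$.
Partition $\Omega$ into classes, so that two members of one class have the same set $S=S(u)$ and their vectors $(u_S,r(u))$ are within distance $\gamma$.
Since $|S|\le m^{4/5}$, we need only $e^{o(m)}$ classes.

Fix a class $\cC$, pick $u^0\in\cC$ with $L(u^0)\ge\sup_{\cC}L-\gamma$, and put $X(B)\triangleq\inf_{u\in\cC}\ell[B^Tu]$.
Let $\widehat B$ be obtained from $B$ by keeping the rows $B_S$ and replacing the others with independent standard Gaussian rows.
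All estimates below are uniform in the class.

\topic{The hybrid matrix}
Condition on $B_S$ and apply (F5) to
\[
\Theta=\big\{(u_{S^c},\ v-B_S^Tu_S):\ u\in\overline{\cC},\ \ell[v]\le L(u^0)-\gamma\big\}.
\]
Write $w(u)=B_S^Tu_S+\|u_{S^c}\|h$. The event on the right of (F5) says that $\|v-w(u)\|\le\inner{g}{u_{S^c}}$ for some such $u,v$.
With probability $1-o(1)$ over $B_S,g,h$, all $u\in\overline\cC$ satisfy
\[
\W(w(u^0),Y_{u^0})\le\gamma,\qquad \|w(u)-w(u^0)\|\le C\gamma\sqrt k,\qquad \inner{g}{u_{S^c}}\le(R(u^0)+C\gamma)\sqrt k.
\]
The first bound is (F4) and the second follows from (F1).
The third uses Gaussian concentration of $\|g\|$ and of $\max_{u\in\Omega}\inner{g}{u_{S^c}}$, whose mean is at most $\omega$ by Jensen's inequality.
Under these bounds, the event would give $\W(v,Y_{u^0})\le R(u^0)+C\gamma$.
If $C\gamma\le\zeta$, this implies $\ell[v]\ge L(u^0)$, a contradiction.
Therefore $X(\widehat B)\ge L(u^0)-\gamma$ with probability $1-o(1)$. Since $\ell$ is bounded,
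$\E X(\widehat B)\ge L(u^0)-\gamma-o(1)$.

\topic{Replacing the entries}
Let $\mathcal M\subseteq\cC$ be a $\gamma$-net of size at most $(3/\gamma)^p$. With $\beta=\gamma^{-2}$, put
\[
H(B)\triangleq-\frac1{\beta k}\log\sum_{u\in\mathcal M}\exp\big(-\beta k\,\ell[B^Tu]\big).
\]
Then $|H(B)-X(B)|\le C\gamma(1+\|B\|/\sqrt k)$.
For $i\notin S$, all $u\in\mathcal M$ have $|u_i|\le m^{-2/5}$, so $|\partial^3H/\partial B_{ij}^3|\le C\beta^2m^{-6/5}/k$.
Replace these at most $pk$ entries one at a time.
The first two moments agree, so Taylor's formula gives $|\E H(B)-\E H(\widehat B)|\le C\beta^2m^{-1/5}$.
With (F1), we get $\E X(B)\ge\sup_\cC L-C\gamma-o(1)$.

\topic{All classes at once}
Changing one column of $B$ changes $X(B)$ by at most $2\|\ell\|_\infty/k$.
Hence $X(B)\ge\E X(B)-\gamma$ except with probability $e^{-c_0\gamma^2m}$.
Take a union bound over the classes and choose $\gamma$ small compared with $\zeta$.
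\QED

\subsection{Proof of Lemma \ref{lm:rigid}}\label{app:rigid}
Fix a nonincreasing test function $\psi$ with $\psi(t)=0$ for $t\ge0$ and $0<\psi(t)\le\min\{t^-,1\}$ for $t<0$.

\topic{Part (i)}
Put $\vio(u)\triangleq\frac1n\sum_j\min\{(a_j^Tu)^-,1\}\le\|(A^Tu)^-\|/\sqrt n$.
We say that a quantity \emph{vanishes with} $\vio$ if, for each $\epsilon>0$, there is $\delta>0$ such that w.h.p.\ it is at most $\epsilon$ for all unit vectors with $\vio\le\delta$.
It suffices to prove this for the three quantities in (i).

\emph{Step 1: a compactness claim.}
Consider a sequence of variables $Y_k=X_k+r_kZ$ of the form $Y_u$, coupled with variables $V_k$ such that
\[
\|V_k-Y_k\|_{L^2}\le r_k/\sqrt2+o(1),\qquad \E\psi(V_k)\to0.
\]
We claim that $r_k\to1$ and $V_k\Rightarrow Z^+$.
Let $(V,X,Z,r)$ be a subsequential weak limit, and $Y=X+rZ$.
Then $V\ge0$ and $\E(V-Y)^2\le r^2/2$.
Also $X$ is independent of $Z$, and it has mean zero and variance $1-r^2$ because fourth moments are bounded.
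By Jensen's inequality,
\[
r^2/2\ \ge\ \E(V-Y)^2\ \ge\ \E(Y^-)^2\ \ge\ \E((rZ)^-)^2=r^2/2.
\]
The last inequality is strict unless $X=0$. For $r>0$ this follows from strict convexity of $x\mapsto\E((x+rZ)^-)^2$, and for $r=0$ from $\E X=0$.
So $r=1$, and equality in the middle forces $V=Z^+$.

\emph{Step 2: weak convergence.}
Apply Lemma \ref{lm:transfer} with $B=A$ and $\Omega$ the whole sphere, so that $R(u)\le r(u)\sqrt{m/n}$.
Fix $\epsilon>0$ and a test function $\phi$ with $\E\phi(Z^+)=0$.
There are $M$ and $\zeta\le\epsilon$ such that both functions $\ell=\pm\phi+M\psi$ satisfy $L(u)\ge1-r(u)-\epsilon$ for all $u$ and all large $m$.
Otherwise, letting $M,m\to\infty$ and $\zeta\to0$ would produce a sequence contradicting Step 1.
Thus w.h.p.
\[
\vio(u)\le\epsilon/M\quad\Longrightarrow\quad 1-r(u)+|\phi[A^Tu]|\le3\epsilon.
\]
Hence $|\phi[A^Tu]|$ and $\|u\|_\infty\le\sqrt{1-r(u)^2}+m^{-2/5}$ vanish with $\vio$.
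Since $\|A^Tu\|^2\le Cn$, truncation shows that $|\1^TA^Tu/n-\mu|$ vanishes with $\vio$ as well.

\emph{Step 3: the diameter.}
Let $u,u'$ be unit vectors with small $\vio$.
Then $\1^TA^T(u+u')/n$ is close to $2\mu$, so $\|u+u'\|\ge c_0$ by (F1).
Therefore $\bar u=(u+u')/\|u+u'\|$ also has small $\vio$, and $\1^TA^T\bar u/n$ is close to $\mu$.
So $\|u+u'\|$ is close to $2$. By the parallelogram law, $\|u-u'\|$ vanishes with $\vio$.

\emph{Step 4: uniform integrability.}
Fix $\epsilon>0$ and a small $\kappa>0$.
For each set $J$ of $\lceil\kappa n\rceil$ columns, choose a unit vector $u^J$ minimizing $\sum_{j\notin J}\min\{(a_j^Tu)^-,1\}$, as a function of the columns outside $J$.
It is independent of the submatrix $A_J$, so the subgaussian Chernoff bound gives
\[
\Prob(\|A_J^Tu^J\|^2>\epsilon^2n)\le2^{|J|}e^{-c_0\epsilon^2n}.
\]
For small $\kappa$, a union bound shows that w.h.p.\ $\|A_J^Tu^J\|\le\epsilon\sqrt n$ for all $J$.
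Every unit $u$ satisfies $\vio(u^J)\le\vio(u)+|J|/n$.
If $\kappa$ and $\vio(u)$ are small, Step 3 gives $\|u-u^J\|\le\epsilon$, and hence $\|A_J^Tu\|\le C\epsilon\sqrt n$ for all $J$.
Thus the squared coordinates of $A^Tu$ are uniformly integrable as $\vio(u)\to0$.
Together with Step 2, this shows that $\W(A^Tu,Z^+)$ vanishes with $\vio$.

\topic{Part (ii)}
Fix $0<\epsilon<1$. Let $\Omega$ consist of the vectors $x/\sqrt m$ with $\|x\|=\sqrt m$, $\|x^-\|\le\epsilon^2\sqrt m/8$ and $\W(x,Z^+)\ge\epsilon$. We may assume that it is nonempty.
For such an $x$, let $X$ be the nondecreasing function of $Z$ that has the empirical law of $x$.
By rearrangement, $\inner{g}{x}/n\le\E[XZ]+\W(g,Z)$. Moreover,
\[
\E[XZ]\le\E[XZ^+]+\E[X^-Z^-]\le\frac12\Big(\frac mn+\frac12-\epsilon^2\Big)+\frac{\epsilon^2}8.
\]
By (F4), $\omega\le(1-\epsilon^2/2)\sqrt m$ for large $m$.

Let $\ell(t)=\psi(t)+\psi(-t)\le|t|$.
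There is $b>0$ such that $\E\ell(V)\ge2b$ whenever $\W(V,Y_u)\le1-\epsilon^2/4$.
Otherwise, a weak limit as in Step 1 would have $V=0$, $\E Y^2=1$ and $\E(V-Y)^2<1$.
Apply Lemma \ref{lm:transfer} with $B=A^T$ and $\zeta=\min\{b,\epsilon^2/4\}$.
W.h.p.\ all $x\in\sqrt m\,\Omega$ satisfy $\|Ax\|/m\ge\ell[Ax/\sqrt m]\ge b$.
This proves the first assertion.

For two vectors $x,x'$ as in (ii), we have $\1^T(x+x')=(2\mu+o(1))n$, so $\|x+x'\|\ge c_0\sqrt m$.
The first assertion then applies to $\sqrt m(x+x')/\|x+x'\|$.
Comparing coordinate sums gives $\|x+x'\|=(2+o(1))\sqrt m$, and hence $\|x-x'\|=o(\sqrt m)$.
\QED

\subsection{Proof of Lemma \ref{lm:lp}}\label{app:lp}
By Lemma \ref{lm:rigid}, every nonzero nonnegative vector in the row space or the null space of $A$ is, after scaling, $\W$-close to $Z^+$.
Its smallest coordinate is therefore $o(1)$ times its mean. In particular, $A\1\ne0$.
If $\theta_n\ge0$, apply this to $A^Tu_n\ge\theta_n\1$, whose mean is $\Lambda/n$.
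If $\theta_n<0$, apply it to $y_n-\theta_n\1\ge|\theta_n|\1$, whose mean is $\Lambda/n+|\theta_n|$.
In both cases $\theta_n=o(1)$, and this defines $\delta_m$.

Every $u\in U_n$ has $\|u\|\ge\Lambda/(\sqrt n\|A\|)\ge c_0$, so Lemma \ref{lm:rigid}(i) applies to $u/\|u\|$.
It gives $\Lambda/(n\|u\|)=\mu+o(1)$, i.e., $\|u\|=1+o(1)$. The rest of (i) follows from the same lemma.

Likewise, let $y\ge0$ satisfy $\1^Ty=\Lambda$ and $\|Ay\|\le C\delta_mm$.
Then $\|y\|\ge\Lambda/\sqrt n$, so Lemma \ref{lm:rigid}(ii) applies to $\sqrt m\,y/\|y\|$ and gives $\|y\|=(1+o(1))\sqrt m$.
Both $y_n$ and $(y_{n-1},0)$ are such vectors, which proves (ii).
\QED

\subsection{Proof of Theorem \ref{thm:mirror}}\label{app:mirror}
Choose $\I$ to contain $n$. Write $\theta=\theta_n$ and $x_n=y_n-\theta\1$, so that $Ax_n=0$ and $\|x_n\|=(1+o(1))\sqrt m$.

\topic{Column norms}
By (F2), $\|a_j\|=(1+o(1))\sqrt m$ for all $j$.
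Let $H=AA^T$, $H_j=H-a_ja_j^T$ and $t_j=a_j^TH_j^{-1}a_j$.
By (F1) and (F2), $\|H_j^{-1}\|\le C/m$ and $t_j=\tr H_j^{-1}+o(1)$ for all $j$.
The matrix $H_j^{-1}-H^{-1}$ is positive semidefinite of rank one, so its trace is at most $C/m$.
Hence the numbers $(Q_A)_{jj}=t_j/(1+t_j)$ agree up to $o(1)$. They sum to $m$, so each is $1/2+o(1)$.
Thus all columns of $Q_A$ and of $P_A$ have norm $(1+o(1))/\sqrt2$.
It follows that, up to factors $1+o(1)$, the numbers $\sqrt m\rho(A)$, $\rho(Q_A)/\sqrt2$ and $\rho(P_A)/\sqrt2$ equal
\begin{equation}\label{eq:three}
\max_{u\ne0}\frac{\min_ja_j^Tu}{\|u\|},\qquad \max_{u\ne0}\frac{\min_ja_j^Tu}{\|A^Tu\|},\qquad \max_{Ax=0,\,x\ne0}\frac{\min_jx_j}{\|x\|}.
\end{equation}

\topic{The row space}
The candidate $u_n$ gives the lower bounds $(1+o(1))\theta$ and $(1+o(1))\theta/\sqrt m$ for the first two maxima.
So a unit maximizer $u$ of either one satisfies $A^Tu\ge-o(1)\1$.
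Lemma \ref{lm:rigid}(i) gives $\1^TA^Tu=(1+o(1))\Lambda$ and $\|A^Tu\|=(1+o(1))\sqrt m$.
By \eqref{eq:lpu}, $\min_ja_j^Tu\le\theta\,\1^TA^Tu/\Lambda$. This gives the matching upper bounds.

\topic{The null space}
Let $x$ attain the third maximum in \eqref{eq:three}, with $\|x\|=\sqrt m$, and let $t=\min_jx_j$.
The candidate $x_n\ge-\theta\1$ gives $t\ge-(1+o(1))\theta$.
By Lemma \ref{lm:rigid}(ii), $t=o(1)$ and $\gamma\triangleq\Lambda/(\1^Tx-nt)=1+o(1)$.
The vector $\gamma(x-t\1)$ is feasible in \eqref{eq:lpy} with value $-\gamma t$. Hence $t\le-\theta/\gamma$.

\topic{The distance to ill-posedness}
Let $\|E\|\le2\delta_m\sqrt m$, and let $\theta',u',x'$ be the analogues of $\theta,u_n,x_n$ for $A+E$.
Such a perturbation changes the normalized quantities in Lemma \ref{lm:rigid} by $o(1)$.
So the argument of Appendix \ref{app:lp} applies to $A+E$, uniformly in $E$, and $u',x'$ are nearly feasible for $A$ too.
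The diameter bounds give $\|u'-u_n\|=o(1)$ and $\|x'-x_n\|=o(\sqrt m)$. Now
\[
\Lambda\theta'\le y_n^T(A+E)^Tu'=(x_n+\theta\1)^T(A+E)^Tu'=u'^TEx_n+\Lambda\theta.
\]
Exchanging the two matrices gives $\Lambda(\theta'-\theta)\ge u_n^TEx'$. Therefore
\[
\Lambda(\theta'-\theta)=u_n^TEx_n+o(\sqrt m)\|E\|.
\]
We have $|u_n^TEx_n|\le\|u_n\|\|x_n\|\|E\|$, with equality when $E$ is a multiple of $u_nx_n^T$.
Since $A+E$ is infeasible exactly when $\theta'>0$, we get $d(A)=(1+o(1))\Lambda|\theta|/\sqrt m$.
This value lies within the allowed range of $\|E\|$.
\QED

\subsection{Proof of Lemma \ref{lm:column}}\label{app:column}
We drop the index $n$ from $\theta_n,T_n,D_n$.
Let $a$ be the new column, and let $\theta'$, $u'$ and $y'=(\tilde y,\eta)$ be the solutions for the matrix $(A,a)$. Thus $\eta$ is the multiplier of $a$.
Put $f(u)\triangleq\min_{j\le n}a_j^Tu$ and, on the event of Lemma \ref{lm:lp},
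\[
\Gamma(s)\triangleq\max_{u\in U_n}\big\{\Lambda(f(u)-\theta)+s\,a^T(u-u_n)\big\},\qquad s\in\R.
\]
This function is convex and nonnegative with $\Gamma(0)=0$. Hence it is nondecreasing for $s\ge0$.

\topic{Bounds from duality}
Let $\1^TA^Tu=\Lambda$, so that $f(u)\le\theta$. Feasibility of $y'$ gives
$(\Lambda-\eta)f(u)\le\tilde y^TA^Tu=\Lambda\theta'-(\eta-\theta')a^Tu$.
After rearranging,
\begin{equation}\label{eq:upper}
\Lambda(f(u)-\theta)+(\eta-\theta')a^T(u-u_n)\le(\eta-\theta')T-D+\eta\theta.
\end{equation}
Similarly, $\Lambda\theta'\le y_n^TA^Tu'=\theta(\Lambda-a^Tu')$. Together with \eqref{eq:upper} at $u=u_n$, this gives
\begin{equation}\label{eq:sandwich}
\theta\,a^Tu'\le D\le(\eta-\theta')T+\eta\theta.
\end{equation}
The variables $\eta$ and $a^Tu'$ are coordinates of exchangeable vectors whose norms are $O(\sqrt m)$ w.h.p., so they are tight. So is $T$.
Since $\theta,\theta'=o_P(1)$, we obtain
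\begin{equation}\label{eq:up}
\Gamma(\eta-\theta')\le\eta T-D+o_P(1),\qquad -o_P(1)\le D\le\eta T+o_P(1).
\end{equation}

For a lower bound on $\Gamma$, let $\gamma=\Lambda/(\Lambda-a^Tu')$ and $u=\gamma u'$.
W.h.p.\ $\gamma=1+o(1)$, and both $f(u)$ and $a^Tu$ are at least $\gamma\theta'\ge-2\delta_m$. Thus $u\in U_n$.
Since $\gamma\Lambda=\Lambda+a^Tu$, for fixed $s>0$ and large $m$ we have
\[
\Lambda f(u)+s\,a^Tu\ge\Lambda\theta'+(s+\theta')a^Tu\ge\Lambda\theta'-4s\delta_m.
\]
Consequently, for each fixed $s\ge0$,
\begin{equation}\label{eq:low}
\Gamma(s)\ge sT-D-o_P(1),
\end{equation}
where the case $s=0$ comes from \eqref{eq:up}.

\topic{Independent candidates}
Take independent new columns $a^{(1)},a^{(2)},\ldots$, and append each one separately to the same $A$.
Denote the resulting quantities by $T_i,\eta_i,D_i,\theta'_i,\Gamma_i$.
Given $A$, the number $\Gamma(s)$ is a convex function of $a$ with Lipschitz constant $s\cdot\mathrm{diam}(U_n)=o(1)$.
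So (F3) gives, for each fixed $s\ge0$,
\begin{equation}\label{eq:same}
\Gamma_i(s)=\Gamma_j(s)+o_P(1).
\end{equation}
Fix $\zeta>0$, and let $s$ be the largest multiple of $\zeta$ in $[0,(\eta_i-\theta_i')^+]$.
Then $\Gamma_i(s)\le\Gamma_i(\eta_i-\theta'_i)$.
This random $s$ is tight and takes values in a fixed lattice, so \eqref{eq:low} and \eqref{eq:same} apply to it.
With \eqref{eq:up}, we get
\[
D_j\ \ge\ sT_j-\Gamma_i(s)-o_P(1)\ \ge\ D_i+\eta_i(T_j-T_i)-\zeta|T_j|-o_P(1).
\]
Pass to any subsequential weak limit of the tight array $(T_i,\eta_i,D_i)_{i\ge1}$, keeping the notation.
Since $\zeta$ was arbitrary, almost surely
\begin{equation}\label{eq:subgrad}
D_j\ge D_i+\eta_i(T_j-T_i),\qquad 0\le D_i\le\eta_iT_i\qquad\text{for all }i,j.
\end{equation}

\topic{The marginal laws}
We have $\|u_n\|\to1$ and $\|u_n\|_\infty\to0$.
By the Lindeberg theorem, applied conditionally on $A$, the limiting $T_i$ are i.i.d.\ standard normal.

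The limiting $\eta_i$ are i.i.d.\ with the law of $Z^+$.
To see this, return to finite $m$, fix $k$, and let $\hat y$ solve \eqref{eq:lpy} for $(A,a^{(1)},\dots,a^{(k)})$, with least norm.
Its coordinates are exchangeable and $\W(\hat y,Z^+)=o_P(1)$.
Hence its last $k$ coordinates converge to independent copies of $Z^+$.
By Lemma \ref{lm:lp}(ii), the first $n+1$ coordinates of $\hat y$ differ from the solution for $(A,a^{(1)})$ by a vector of norm $o_P(\sqrt m)$.
This difference is exchangeable, so its last coordinate is $o_P(1)$.
Thus $\eta_1=\hat y_{n+1}+o_P(1)$, and by symmetry $\eta_i=\hat y_{n+i}+o_P(1)$ for all $i\le k$.

\topic{Identifying the limit}
Adding \eqref{eq:subgrad} for $(i,j)$ and $(j,i)$ gives $(\eta_i-\eta_j)(T_i-T_j)\ge0$.
Therefore $\{j:T_j<T_i\}\subseteq\{j:\eta_j\le\eta_i\}$.
By the Glivenko--Cantelli theorem, these sets have densities $\Phi(T_i)$ and $\Phi(\eta_i)$.
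So $\eta_i\ge T_i^+$. The two sides have the same law, and hence $\eta_i=T_i^+$ almost surely.

Let $e_i=D_i-\frac12(T_i^+)^2$.
The function $\frac12(t^+)^2$ has the $1$-Lipschitz derivative $t^+$, so \eqref{eq:subgrad} gives $|e_i-e_j|\le\frac12(T_i-T_j)^2$.
The $T_i$ are dense in $\R$. Chaining through finer and finer intermediate values shows that all $e_i$ are equal.
If $T_i<0$, then $\eta_i=0$, so $D_i=0$ by \eqref{eq:subgrad}. Thus all $e_i$ vanish.
This holds for every subsequential limit, which proves the lemma.
\QED

\subsection{Proof of Lemma \ref{lm:drift}}\label{app:drift}
Let $\G_n$ be the event that
\[
A_n\1\ne0,\quad |\theta_n|\le1,\quad \|y_n\|^2\le n,\quad \|A_n^Tu_n\|^2\le n,\quad \big|\|u_n\|-1\big|+\|u_n\|_\infty\le\epsilon_m.
\]
By Lemma \ref{lm:lp}, these events hold w.h.p.\ for some deterministic $\epsilon_m\to0$.
Each is invariant under permutations of the columns of $A_n$.
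In the notation of Appendix \ref{app:column}, exchangeability and independence therefore give
\[
\E[\eta^2;\G_{n+1}]\le1,\qquad \E[(a^Tu')^2;\G_{n+1}]\le1,\qquad \E[T_n^4;\G_n]\le C.
\]
On $\G_n\cap\G_{n+1}$, \eqref{eq:sandwich} yields $|D_n|\le(\eta+1)|T_n|+\eta+|a^Tu'|$.
By H\"older's inequality, $D_n$ restricted to this event is bounded in $L^{4/3}$, hence uniformly integrable.
Lemma \ref{lm:column} holds along every sequence of $n$ in the window. Thus
\[
\max_{|n-2m|\le M\sqrt m}\E\Big[\big|D_n-\tfrac12(T_n^+)^2\big|;\ \G_n\cap\G_{n+1}\Big]\to0,
\]
and the sum of $|D_n-\frac12(T_n^+)^2|$ over the window is $o_P(\sqrt m)$.

Given $A_n$ and on $\G_n$, the variable $\frac12(T_n^+)^2$ has bounded second moment. By the Lindeberg theorem, its mean is $\frac14+o(1)$.
Center it conditionally and multiply by the indicator of $\G_n$, to obtain martingale differences.
By Doob's inequality, their partial sums over the window are uniformly $O_P(m^{1/4})$.
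Hence $\Lambda(\theta_k-\theta_l)=\sum_{n=k}^{l-1}D_n=(l-k)/4+o_P(\sqrt m)$, uniformly over $k\le l$ in the window.
\QED

\subsection{Proof of Lemma \ref{lm:wendel}}\label{app:wendel}
Let $n=2m+O(\sqrt m)$. Let $\chi(A)$ count the sign vectors $\sigma\in\{\pm1\}^n$ for which the system $\sigma_ja_j^Tu>0$, $j\le n$, is solvable.
By symmetry, $\Prob(n^*>n)=2^{-n}\E\chi(A)$.
Schl\"afli's bound on the number of regions of a central arrangement gives $\chi(A)\le2\sum_{k<m}\binom{n-1}k$ (see \citep{cover}).

For the lower bound we count projections of a generic point, in the spirit of \citep{ks}.
Call $S\subset\{1,\dots,n\}$ \emph{free} if $|S|<m$ and, for every $j\notin S$, the columns indexed by $S\cup\{j\}$ are linearly independent.
Fix a generic $g\in\R^m$. For a free $S$, write $g=w+\sum_{k\in S}\beta_ka_k$, where $w$ is orthogonal to $a_k$ for $k\in S$.
By genericity, $\beta_k\ne0$ for $k\in S$ and $a_j^Tw\ne0$ for $j\notin S$.
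Set $\sigma_k=-\mathrm{sign}(\beta_k)$ on $S$ and $\sigma_j=\mathrm{sign}(a_j^Tw)$ off $S$.
By linear independence, a small perturbation of $w$ solves the strict system for $\sigma$.
By the optimality conditions, $w$ is the projection of $g$ onto the cone $\{u:\sigma_ja_j^Tu\ge0\text{ for all }j\}$.
So $\sigma$ determines $w$, and hence $S=\{j:a_j^Tw=0\}$.
Thus $\chi(A)$ is at least the number of free sets.

Let $q=\sup_t\Prob(\xi=t)<1$.
A column lies in a given subspace of dimension at most $k$ with probability at most $q^{m-k}$, since in such a subspace some $k$ coordinates determine the others.
So a set of size $k\le m-\log^2m$ fails to be free with probability at most $nq^{\log^2m}=o(1)$. Therefore
\[
\Prob\big(\mathrm{Bin}(n,\tfrac12)\le m-\log^2m\big)-o(1)\le\Prob(n^*>n)\le\Prob\big(\mathrm{Bin}(n-1,\tfrac12)\le m-1\big).
\]
Both sides equal $\Phi((2m-n)/\sqrt{2m})+o(1)$.
\QED

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}
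Lemma \ref{lm:wendel} gives $\Delta\Rightarrow Z-\lambda$.
It also shows that, for large $M$, the window of Lemma \ref{lm:drift} contains $n$, $n^*-1$ and $n^*$ with probability arbitrarily close to one.
On this window, $4\Lambda\theta_k+k$ is independent of $k$ up to $o_P(\sqrt m)$.
Since $\theta_{n^*-1}>0\ge\theta_{n^*}$, the common value is $n^*+o_P(\sqrt m)$. Hence
\[
\frac{\Lambda\theta_n}{\sqrt m}=\frac{\Delta}{\sqrt8}+o_P(1),\qquad\text{i.e.,}\qquad \sqrt m\,\theta_n=\frac{\sqrt\pi}4\Delta+o_P(1).
\]
Substituting this into Theorem \ref{thm:mirror} gives the four formulas.
\QED

\subsection{Proof of Corollary \ref{cor:alg}}\label{app:alg}
Let $\beta=d(A)/(2\|A\|)\le1/2$. By Theorem \ref{thm:limit} and (F1), $\beta^{-2}=O_P(n)$.

Suppose that $A$ is feasible, and let $v=A^Tu\ne0$.
Adding $u(v^-+\epsilon\1)^T/\|u\|^2$ to $A$ makes it infeasible for every $\epsilon>0$.
So $\|v^-\|\ge d(A)\|u\|\ge\beta\|v\|$.
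Let $M=-\sum_{j\in K}v_j/\sqrt{|K|}$ for the chosen set $K$.
The $k$th largest coordinate of $v^-$ is at most $M/\sqrt k$, so $\|v^-\|^2\le M^2(1+\ln n)$.
Also $|\alpha|\ge M$, because $\|Q_A\1_K\|\le\sqrt{|K|}$.
One primal iteration thus decreases $\|v\|^2$ by
\[
c(2-c)\alpha^2\ge\frac{c(2-c)\beta^2}{1+\ln n}\,\|v\|^2.
\]
Initially $\|v\|\le1$, and $y\ge\1/n$ throughout.
After $O(\beta^{-2}\log^2n)$ iterations we have $\|v\|<1/n$, and then $P_Ay=y-v>0$.

Suppose that $A$ is infeasible, and let $Az=0$ with $z\ne0$. Then $z^+\ne0$.
Adding $-Az^+(z^+)^T/\|z^+\|^2$ to $A$ makes it feasible.
So $d(A)\|z^+\|\le\|Az^+\|=\|Az^-\|\le\|A\|\|z^-\|$, and hence $\|z^-\|\ge\beta\|z\|$.
The same argument for the dual procedure yields $Q_Ay>0$, which solves \eqref{eq:dual}.
\QED

\end{document}
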